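\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\fto}{\Rightarrow}
\newcommand{\sand}{\mathbin{\&}}
\newcommand{\dia}{\langle\varrho\rangle}
\newcommand{\PDL}{$\mathit{fPDL}_\triangle$\xspace}
\newcommand{\ePDL}{$\mathit{fPDL}^{\exists}_\triangle$\xspace}
\newcommand{\pPDL}{$\mathit{fPDL}^{\mathit{pos}}_\triangle$\xspace}
\newcommand{\eK}{$\mathit{fK}^{\exists,0}_\triangle$\xspace}
\newcommand{\pK}{$\mathit{fK}^{\mathit{pos}}_\triangle$\xspace}

\begin{document}
\sloppy

\title{Characterizing Continuous T-Norms by the Logical Preorders of Fuzzy Modal Logics with the Baaz Projection}
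\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state of a fuzzy labeled transition system is logically below another if no formula has a greater value at the first than at the second. For positive fragments of fuzzy propositional dynamic logic with truth constants and the Baaz projection, this preorder is known to be independent of the t-norm under the hypotheses of the Hennessy-Milner theorems. We prove that, on countable systems, it determines every continuous t-norm among all left-continuous ones. Given a continuous t-norm and any other left-continuous t-norm, we construct two countable trees of height three whose roots agree on the whole logic under the first and are separated by a positive existential formula under the second. Thus, distinct continuous t-norms have incomparable distinguishing powers. We show that continuity cannot be dropped. For the positive existential fragments, we also show that either witnessedness or modal saturation alone, assumed under both t-norms, restores independence.
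\end{abstract}

\section{Introduction}

A modal logic compares states of transition systems through the formulas they satisfy. In a {\em fuzzy labeled transition system} (FLTS), transitions and labels have degrees in $[0,1]$, and formulas are evaluated by means of a t-norm. We say that $x$ is below $x'$ in the {\em logical preorder} if every formula has at least as great a value at $x'$ as at $x$. Theorems of the Hennessy-Milner kind~\cite{HM85,KdR97} identify such relations, on suitable classes of systems, with simulations, directed simulations or bisimulations.

This paper asks how much the logical preorder reveals about the t-norm. The following works are the closest to this question.

In~\cite{NN21} Nguyen and Nguyen considered two positive existential and two positive fragments of \PDL, the fuzzy propositional dynamic logic with the Baaz projection. They showed that the logical preorder is the largest crisp simulation for the former, on witnessed and modally saturated FLTSs, and the largest crisp directed simulation for the latter, on witnessed image-finite FLTSs. As these simulations are defined without a t-norm, they concluded that under those hypotheses all left-continuous t-norms give the same preorder. In~\cite{NN23} they characterized crisp bisimulations in fuzzy description logics with the Baaz projection, again uniformly in the semantics.

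In~\cite{N21,N26} Nguyen characterized fuzzy bisimulations and fuzzy directed simulations by logics without the Baaz projection. The degrees of these relations vary with the t-norm even on finite systems \cite[Example~3.1]{N26}. There, however, the t-norm enters the definition of the relations, and its residuum is used to compare the values of formulas.

In~\cite{MM18} Marti and Metcalfe studied which chains of truth values give the Hennessy-Milner property over image-finite or modally saturated models with crisp transitions.

These results do not compare the crisp logical preorders of different t-norms beyond the classes where a Hennessy-Milner theorem holds, and we know of no work that does. One might expect independence to persist, since truth constants and the Baaz projection can test every threshold. Failing that, one might expect the \L{}ukasiewicz t-norm to distinguish at least as much as the minimum.

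Both expectations are false. Our main result (Theorem~\ref{thm:main}) concerns a continuous t-norm $\otimes$ and an arbitrary left-continuous t-norm $\odot\neq\otimes$. It gives two countable trees of height three whose roots agree under $\otimes$ on all formulas of \PDL, but are separated under $\odot$ in the smallest of the four fragments. So, on countable FLTSs, each of these logics determines a continuous t-norm through its preorder, and distinct continuous t-norms give incomparable preorders. If uncountable trees are allowed, a single pair of states singles out $\otimes$ (Corollary~\ref{cor:single}).

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:indep} shows that, for the positive existential fragments, either of the two hypotheses of~\cite{NN21} suffices for independence. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:disc} shows that it fails if neither t-norm is required to be continuous. Section~\ref{sec:conc} concludes.

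\section{Preliminaries}\label{sec:prel}

\subsection{T-Norms}

A {\em t-norm} is a commutative, associative and increasing operation on $[0,1]$ with neutral element~1. All t-norms in this paper are left-continuous, and ``increasing'' and ``decreasing'' are meant in the weak sense. The {\em residuum} $\fto$ of $\otimes$ is given by: $z\leq(s\fto t)$ iff $z\otimes s\leq t$.

We use the representation theorem for continuous t-norms, due to Mostert, Shields and Ling (see~\cite[Ch.~5]{KMP00}). If $\otimes$ is continuous, its idempotents form a closed subset of $[0,1]$ containing 0 and 1. We call the components $(l,r)$ of the complement the {\em summands} of~$\otimes$. If $s\leq e\leq t$ for an idempotent $e$, then $s\otimes t=s$. Each summand has a {\em generator}, i.e., a continuous decreasing bijection $g:[l,r]\to[0,M]$, with $0<M\leq\infty$, such that
\begin{equation}\label{eq:gen}
g(s\otimes t)=\min\{g(s)+g(t),M\}\quad\text{for } s,t\in[l,r].
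\end{equation}
It follows that
\begin{align}
g(s\fto t)&=g(t)-g(s) &&\text{if } l\leq t<s\leq r, \label{eq:res1}\\
(s\fto t)&=t &&\text{if } t<e\leq s,\ e\otimes e=e. \label{eq:res2}
\end{align}

\subsection{FLTSs and Fuzzy PDL}

We follow~\cite{NN21}. Fix non-empty sets $\Sigma_A$ of actions and $\Sigma_L$ of propositions. An FLTS $\mS=\tuple{S,\delta,L}$ consists of a non-empty set $S$ and maps $\delta:S\times\Sigma_A\times S\to[0,1]$ and $L:S\to[0,1]^{\Sigma_L}$. With $a\in[0,1]$, $p\in\Sigma_L$ and $\varrho\in\Sigma_A$, the grammar of \PDL is
\begin{align*}
\alpha ::={}& \varrho\mid\alpha\circ\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?\\
\varphi ::={}& a\mid p\mid\triangle\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\tuple{\alpha}\varphi\mid[\alpha]\varphi.
\end{align*}

We write $\varphi_\otimes(x)$ and $\alpha_\otimes(x,y)$ for values under a t-norm $\otimes$, leaving the FLTS implicit. The values of $a$, $p$ and $\varrho$ are $a$, $L(x)(p)$ and $\delta(x,\varrho,y)$. The connectives $\land$, $\lor$, $\to$ denote $\min$, $\max$, $\fto$, and $\triangle$ maps 1 to 1 and all other values to~0. Among programs, $\cup$ is the maximum, $\circ$ is the sup-$\otimes$ composition, and $\varphi?$ has value $\varphi_\otimes(x)$ at $(x,x)$ and 0 off the diagonal. The program $\alpha^*$ is the supremum of the powers $\alpha^n$, where $\alpha^0=1?$. Finally,
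\begin{align*}
(\tuple{\alpha}\varphi)_\otimes(x)&=\textstyle\sup_y\,(\alpha_\otimes(x,y)\otimes\varphi_\otimes(y)),\\
([\alpha]\varphi)_\otimes(x)&=\textstyle\inf_y\,(\alpha_\otimes(x,y)\fto\varphi_\otimes(y)).
\end{align*}

We abbreviate $\tuple{\psi?}\varphi$ to $\psi\sand\varphi$; this connective denotes the t-norm. Left-continuity gives the usual equivalences
\begin{equation}\label{eq:red}
\begin{gathered}
\tuple{\alpha\circ\beta}\varphi=\tuple{\alpha}\tuple{\beta}\varphi,\qquad
[\alpha\circ\beta]\varphi=[\alpha][\beta]\varphi,\\
\tuple{\alpha\cup\beta}\varphi=\tuple{\alpha}\varphi\lor\tuple{\beta}\varphi,\\
[\alpha\cup\beta]\varphi=[\alpha]\varphi\land[\beta]\varphi,\qquad
[\psi?]\varphi=\psi\to\varphi.
\end{gathered}
\end{equation}
We also write $\varphi^{\geq a}$ for $\triangle(a\to\varphi)$, a device taken from~\cite{NN21}. Its value is 1 where $\varphi$ has value at least $a$, and 0 elsewhere.

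\subsection{Fragments and Logical Preorders}

We need the following fragments from~\cite{NN21}.
\begin{itemize}
\item \eK is generated from propositions by $\triangle\varphi$, $\varphi\land\psi$, $a\to\varphi$ and $\dia\varphi$.
\item \pK adds to these the constants, $\varphi\lor\psi$ and $[\varrho]\varphi$.
\item \ePDL consists of the formulas that contain no box and in which every implication has a constant antecedent.
\end{itemize}
By a {\em logic} we mean any set of formulas of \PDL that includes \eK. This covers the above fragments, the positive fragment \pPDL of~\cite{NN21}, and \PDL itself.

\begin{definition}
Let $\mL$ be a logic and $x,x'$ be states of FLTSs. We write $x\leq^\mL_\otimes x'$ if $\varphi_\otimes(x)\leq\varphi_\otimes(x')$ for all $\varphi\in\mL$, and $x\equiv^\mL_\otimes x'$ if $\varphi_\otimes(x)=\varphi_\otimes(x')$ for all $\varphi\in\mL$.
\end{definition}

An FLTS is {\em witnessed} w.r.t.\ $\mL$ under $\otimes$ if all suprema and infima arising in the evaluation of formulas and programs of $\mL$ are attained. It is {\em modally saturated} under $\otimes$ if the following holds for all $x$, $\varrho$, $a>0$ and all infinite sets $\Gamma$ of formulas of \eK: if each finite $\Psi\subseteq\Gamma$ admits a state $y$ with $\delta(x,\varrho,y)\otimes(\bigwedge\Psi)_\otimes(y)\geq a$, then some $y$ satisfies $\delta(x,\varrho,y)\geq a$ and $\varphi_\otimes(y)>0$ for all $\varphi\in\Gamma$. The empty conjunction is read as $p^{\geq0}$.

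\section{Conditions for Independence of the T-Norm}\label{sec:indep}

In this section, we separate the two hypotheses under which~\cite{NN21} obtains independence for the positive existential fragments.

\begin{theorem}\label{thm:indep}
Let $\otimes$ and $\odot$ be left-continuous t-norms, let $\mL$ be \eK or \ePDL, and let $\mS=\tuple{S,\delta,L}$ and $\mS'=\tuple{S',\delta',L'}$ be FLTSs. Suppose that
\begin{enumerate}
\item $\mS'$ is modally saturated under both t-norms, or
\item $\mS$ and $\mS'$ are witnessed w.r.t.\ $\mL$ under both t-norms.
\end{enumerate}
Then $\leq^\mL_\otimes$ and $\leq^\mL_\odot$ coincide on $S\times S'$.
\end{theorem}

\begin{proof}
Let $Z$ be the restriction of $\leq^\mL_\otimes$ to $S\times S'$. By symmetry, it suffices to prove that, for all $\varphi\in\mL$,
\begin{equation}\label{eq:goal}
Z(x,x')\ \text{ implies }\ \varphi_\odot(x)\leq\varphi_\odot(x').
\end{equation}

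Read a program $\alpha$ as a regular expression over actions and its outermost tests. By left-continuity, $\tuple{\alpha}\psi$ is the pointwise supremum of the formulas $\tuple{w}\psi$, where $w$ ranges over the words of $\alpha$. In an FLTS witnessed w.r.t.\ \ePDL this supremum is attained, by induction on~$\alpha$. By~\eqref{eq:red}, $\tuple{w}\psi$ is built from $\psi$ and the tested formulas using $\sand$ and atomic diamonds. So, a structural induction over $\mL$ has four kinds of steps: atoms, increasing connectives ($\triangle$, $\land$, $\lor$, $\sand$, $a\to\cdot$), atomic diamonds, and these suprema.

{\em Case 1.} We claim that, if $Z(x,x')$ and $0<a<\delta(x,\varrho,y)$, then $Z(y,y')$ for some $y'$ with $\delta'(x',\varrho,y')\geq a$. Let $\Gamma$ consist of the formulas $\psi^{\geq\psi_\otimes(y)}$ for $\psi$ in \eK. For finite $\Psi\subseteq\Gamma$, the $\otimes$-value of $\dia\bigwedge\Psi$ exceeds $a$ at $x$, hence at $x'$. Saturation gives $y'$ with $\delta'(x',\varrho,y')\geq a$ at which all formulas of $\Gamma$ have value~1. This proves the claim when $Z$ is the preorder of \eK. That preorder contains the one of \ePDL, so we may work with it and prove~\eqref{eq:goal} for all $\varphi$ in \ePDL.

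Only the step $\varphi=\dia\psi$ needs an argument. The claim and the induction assumption give $\varphi_\odot(x')\geq a\odot\psi_\odot(y)$ whenever $0<a<\delta(x,\varrho,y)$. Taking the supremum over $a$ and $y$ gives~\eqref{eq:goal}.

{\em Case 2.} Consider the formulas
\[\theta::=p^{\geq a}\mid\theta\land\theta\mid(\dia\theta)^{\geq a}.\]
They belong to \eK, are $\{0,1\}$-valued, and do not depend on the t-norm. Hence~\eqref{eq:goal} follows from this claim: for all $\varphi\in\mL$ and $x\in S$, some such $\theta$ is true at $x$ and guarantees $\varphi_\odot(x')\geq\varphi_\odot(x)$ at every $x'\in S'$ where it is true.

For a constant take $p^{\geq0}$, and for $p$ take $p^{\geq L(x)(p)}$. For a connective take the conjunction of the formulas given by its arguments. For a supremum use a word that attains it at~$x$. For $\varphi=\dia\psi$ with $\varphi_\odot(x)>0$, choose a witness $y$, put $a=\delta(x,\varrho,y)$, and let $\theta$ be the formula for $\psi$ and~$y$. Then $(\dia\theta)^{\geq a}$ is true at $x$. If it is true at $x'$, then, as $\mS'$ is witnessed, $\theta$ is true at some $y'$ with $\delta'(x',\varrho,y')\geq a$. Thus $\varphi_\odot(x')\geq a\odot\psi_\odot(y)=\varphi_\odot(x)$. If $\varphi_\odot(x)=0$, take $p^{\geq0}$.
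\end{proof}

\section{Continuous T-Norms and Their Logical Characterization}\label{sec:main}

In this section, we state the main theorem and reduce it to a statement about trees of height one. We then treat the idempotents and the summands of $\otimes$ in turn, and end with two corollaries.

Fix an action $\varrho$ and a proposition $p$. A {\em tree} is an FLTS in which all other actions and propositions have degree~0 and the transitions of positive degree form a rooted tree. We call these transitions {\em edges}, their degrees {\em weights}, and the number $L(x)(p)$ the {\em label} of~$x$. Unspecified labels are~0.

\begin{theorem}\label{thm:main}
Let $\otimes$ be a continuous t-norm and $\odot\neq\otimes$ a left-continuous t-norm. There are $b\in(0,1]$ and countable trees of height three, with roots $x$ and $x'$, such that:
\begin{enumerate}
\item $\varphi_\otimes(x)=\varphi_\otimes(x')$ for every formula $\varphi$ of \PDL;
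\item under $\odot$, the following formula of \eK has value 1 at $x$ and 0 at $x'$:
\[\xi_b=\dia\triangle\dia\triangle(b\to\dia p).\]
\end{enumerate}
\end{theorem}

Throughout the section, $\otimes$ is continuous, $\fto$ is its residuum, and $\odot$ is left-continuous.

\subsection{Separating Sequences}

A formula is {\em basic} if it is built from $p$ and constants by $\triangle$, $\land$, $\lor$, $\sand$, $\to$, $\dia$ and $[\varrho]$.

\begin{lemma}\label{lem:basic}
For every $h$, each formula of \PDL is equivalent on trees of height at most $h$ to a basic formula.
\end{lemma}

\begin{proof}
Replace the other propositions by $0$ and the other actions by $0?$. A program has positive value at $(x,y)$ only if $y$ is $x$ or a descendant of $x$. Deleting stationary steps from a sequence of $\alpha$-steps does not decrease the product of their values. Hence $\alpha^*$ may be replaced by $\alpha^0\cup\dots\cup\alpha^h$. Now apply~\eqref{eq:red}.
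\end{proof}

A {\em term function} is a map $[0,1]\to[0,1]$ built from the identity and constants by $\triangle$, $\min$, $\max$, $\otimes$ and $\fto$. At leaves, the $\otimes$-value of a basic formula is a term function of the label.

A {\em fan} is a non-empty countable set $A\subseteq(0,1]\times[0,1]$. We identify it with the root of a tree that has, for each $(d,t)\in A$, an edge of weight $d$ to a leaf labeled~$t$. Put
\[V(A)=(\dia p)_\odot(A)=\sup\{d\odot t\mid(d,t)\in A\}.\]
Fans $A$ and $B$ {\em agree on} a function $f$ if the supremum of $d\otimes f(t)$ and the infimum of $d\fto f(t)$ are the same over $A$ as over~$B$.

\begin{definition}
A {\em separating sequence} at level $b\in(0,1]$ is a sequence of pairs of fans $(A_n,B_n)_{n\geq1}$ such that:
\begin{itemize}
\item $V(A_n)\geq b>V(B_n)$ for all $n$;
\item for each term function $f$, the fans $A_n$ and $B_n$ agree on $f$ for all sufficiently large $n$.
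\end{itemize}
\end{definition}

The last step of the next construction, adding a limit successor, follows the standard example of modally equivalent states that are not bisimilar~\cite[Sect.~2.2]{BRV01}.

\begin{lemma}\label{lem:amplify}
If a separating sequence at level $b$ exists, then the conclusion of Theorem~\ref{thm:main} holds with this $b$.
\end{lemma}

\begin{proof}
For $m\in\{1,2,\dots,\infty\}$, let $y_m$ have, for each $n\geq1$, an edge of weight $1-2^{-n}$. It leads to a copy of $A_n$ if $n<m$ and to a copy of $B_n$ otherwise. Let $x'$ have edges of weight~1 to all $y_m$ with $m<\infty$. Let $x$ have edges of weight~1 to copies of all $y_m$, including $y_\infty$.

The value of a basic formula at a state is determined by the label and the values of finitely many formulas $\dia\psi$ and $[\varrho]\psi$ with $\psi$ basic. Applying this three times, we obtain successively, for every basic $\varphi$:
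\begin{itemize}
\item $\varphi_\otimes(A_n)=\varphi_\otimes(B_n)$ for large $n$, since each $\psi$ acts on leaves as a term function;
\item $\varphi_\otimes(y_m)=\varphi_\otimes(y_\infty)$ for large $m$, since corresponding children then agree on each $\psi$;
\item $\varphi_\otimes(x)=\varphi_\otimes(x')$, since the extra child $y_\infty$ agrees on each $\psi$ with some $y_m$, $m<\infty$.
\end{itemize}
Lemma~\ref{lem:basic} gives the first assertion.

Under $\odot$, the formula $(\dia p)^{\geq b}$ has value 1 at each $A_n$ and 0 at each $B_n$. So $\dia((\dia p)^{\geq b})$ has value 1 at $y_\infty$ and value $1-2^{1-m}<1$ at $y_m$ for $m<\infty$. This gives the second assertion.
\end{proof}

It remains to prove that $\odot=\otimes$ whenever no separating sequence exists.

\subsection{Idempotents}

\begin{lemma}\label{lem:idem}
Suppose that no separating sequence exists. Then $e\odot b=b$ for every idempotent $e$ of $\otimes$ and every $b\leq e$.
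\end{lemma}

\begin{proof}
We first show that a term function $f$ takes on $[0,e)$ only finitely many values in $[e,1]$. This is clear for the identity, constants and $\triangle$. For a binary operation, the arguments that both lie in $[e,1]$ give finitely many results by induction. If some argument is below $e$, then $\min$ and $\otimes$ give a result below $e$, and $\max$ returns an argument. Moreover, $s\fto t$ is then 1 if $s\leq t$, and is below $e$ otherwise, because $e\otimes s=\min\{e,s\}>t$.

Now suppose that $e\odot b<b$. Choose $t_1<t_2<\cdots$ in $(0,b)$ converging to $b$, and put
\begin{align*}
B_n&=\{(e,t_i)\mid i\geq1\}\cup\{(1,t_i)\mid i\leq n\},\\
A_n&=\{(e,t_i)\mid i\geq1\}\cup\{(1,t_i)\mid i\geq1\}.
\end{align*}
Then $V(A_n)=b$ and $V(B_n)\leq\max\{e\odot b,t_n\}<b$.

Given $f$, let $n$ be so large that each value $f(t_i)\geq e$ equals $f(t_j)$ for some $j\leq n$. If $f(t_i)\geq e$, the pair $(1,t_i)$ contributes to the supremum and the infimum exactly what $(1,t_j)$ does. If $f(t_i)<e$, it contributes what $(e,t_i)$ does, since $e\otimes s=s=(e\fto s)$ for $s<e$. So the sequence is separating, a contradiction.
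\end{proof}

\subsection{Summands}

Assume in this subsection that the conclusion of Lemma~\ref{lem:idem} holds. Fix a summand $(l,r)$ of $\otimes$ with generator $g:[l,r]\to[0,M]$. Then $[l,r]$ is closed under $\odot$ and has $r$ as a neutral element. Hence
\[u\oplus v=g(g^{-1}(u)\odot g^{-1}(v))\]
is a commutative, associative, increasing and right-continuous operation on $[0,M]$ with neutral element~0. We identify a countable non-empty subset of $[0,M)^2$ with the fan obtained by applying $g^{-1}$ to both coordinates.

A {\em side} of a point $v_0\in[0,M)$ is the sequence of intervals $I_n=(v_0,v_0+\frac1n)\cap(0,M)$ or, if $v_0>0$, the sequence $I_n=(v_0-\frac1n,v_0)\cap(0,M)$.

The next lemma says that, on a side, formulas under $\otimes$ observe a fan only through the linear forms $u+kv$ with integer $k$. It rests on a local form of the familiar fact that \L{}ukasiewicz terms have integer slopes~\cite{McN51}.

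\begin{lemma}\label{lem:mask}
Let $(I_n)$ be a side and $0<c<M$. Suppose that, for all large $n$, there are fans $B_n\subseteq A_n\subseteq[0,M)\times I_n$ such that:
\begin{enumerate}
\item $\inf_{(u,v)\in A_n}(u\oplus v)\leq c<\inf_{(u,v)\in B_n}(u\oplus v)$;
\item for all $(u,v)\in A_n$ and all integers $k$ with $|k|\leq n$, some $(u',v')\in B_n$ satisfies $u'+kv'\leq u+kv$.
\end{enumerate}
Then a separating sequence exists.
\end{lemma}

\begin{proof}
Call a function $F:I_n\to(l,r)$ {\em linear} if $g(F(v))=kv+a$ for a non-zero integer $k$ and a real $a$. We claim that, for each term function $f$, the map $f\circ g^{-1}$ is constant or linear on $I_n$ for large~$n$.

This is clear for the identity and constants. Let $F_1$ and $F_2$ be constant or linear, and not both constant. For large $n$, one of $F_1<F_2$, $F_1=F_2$, $F_1>F_2$ holds throughout $I_n$. This settles $\min$ and $\max$, as well as $F_1\fto F_2$ when $F_1\leq F_2$. The operator $\triangle$ sends linear functions to~0.

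Consider $F_1\otimes F_2$, and $F_1\fto F_2$ with $F_1>F_2$. If one argument is a constant outside $[l,r]$, the result is $\min\{F_1,F_2\}$ (for $\fto$, by~\eqref{eq:res2}). Otherwise, by~\eqref{eq:gen} and~\eqref{eq:res1}, its image under $g$ is
\[\min\{g(F_1)+g(F_2),M\}\quad\text{or}\quad g(F_2)-g(F_1).\]
For large $n$, this is constant on $I_n$ (possibly $\infty$) or affine with a non-zero integer slope. In the latter case its values lie in $(0,M)$, as $I_n$ is open. The claim follows.

Now fix $f$, take $n$ large, and let $d=g^{-1}(u)$ and $t=g^{-1}(v)$ with $u<M$ and $v\in I_n$. In the linear case,
\begin{align*}
g(d\otimes f(t))&=\min\{u+kv+a,\ M\},\\
g(d\fto f(t))&=\max\{a-(u-kv),\ 0\}.
\end{align*}
So $d\otimes f(t)$ is a decreasing function of $u+kv$, and $d\fto f(t)$ is an increasing function of $u-kv$. In the constant case the same holds with $k=0$. Once $n\geq|k|$, the second condition, applied to $k$ and $-k$, shows that $A_n$ and $B_n$ agree on~$f$. By the first condition, a tail of $(A_n,B_n)$ is separating at level $g^{-1}(c)$.
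\end{proof}

\begin{example}
Let $\otimes$ be the \L{}ukasiewicz t-norm, with $g(t)=1-t$, and let $\odot$ be the product. Put $\varepsilon=1/(10n)$, $t=\frac12+2\varepsilon$ and $d=1/(4t)$. In terms of weights and labels, let
\[B_n=\{(d,t-\varepsilon),(d-\varepsilon,t+\varepsilon)\},\quad A_n=B_n\cup\{(d,t)\}.\]
Then $V(A_n)=\frac14>V(B_n)$. The second condition of Lemma~\ref{lem:mask} holds for the extra pair by the first element of $B_n$ if $k\leq0$, and by the second if $k\geq1$. So the sequence is separating.
\end{example}

For $0<c<M$, define the {\em level curve} $\gamma_c:[0,c]\to[0,c]$ by $\gamma_c(v)=\sup\{u\mid u\oplus v\leq c\}$. It is decreasing, and
\begin{equation}\label{eq:level}
u<\gamma_c(v)\ \Longrightarrow\ u\oplus v\leq c\ \Longrightarrow\ u\leq\gamma_c(v).
\end{equation}

\begin{lemma}\label{lem:curves}
Suppose that no separating sequence exists. Then, for every $c\in(0,M)$:
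\begin{enumerate}
\item[(a)] $w\oplus c>c$ for all $w>0$;
\item[(b)] finitely many points divide $[0,c]$ into open intervals on each of which $\gamma_c$ is affine with an integer slope.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $w\oplus c=c$ with $w>0$. Then $w\leq c$. Put $u_i=w-1/i$ and $v_i=c+1/i^2$ and, for large $n$,
\[A_n=\{(u_i,v_i)\mid i\geq2n\},\qquad B_n=\{(u_{2n},v_{2n})\}.\]
We have $c<v_i\leq u_i\oplus v_i\leq w\oplus v_i$, and the last term tends to $c$ by right-continuity. For $|k|\leq n$, the function $i\mapsto u_i+kv_i$ has derivative $(i-2k)/i^3$, so it is increasing for $i\geq2n$. Thus Lemma~\ref{lem:mask} applies on the right side of $c$, a contradiction.

(b) Let $(I_n)$ be a side of a point of $[0,c]$ such that $I_n\subseteq(0,c)$ for large $n$. Suppose that, for all such $n$, some $v\in I_n$ minimizes on $I_n$ none of the functions $s\mapsto\gamma_c(s)+ks$ with $|k|\leq n$. Choose $v_k\in I_n$ with
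\[\gamma_c(v_k)+kv_k<\gamma_c(v)+kv\qquad(|k|\leq n).\]
Choose $u$ with $u\oplus v\leq c$ so close to $\gamma_c(v)$, and each $u_k\in(\gamma_c(v_k),M)$ so close to $\gamma_c(v_k)$, that $u_k+kv_k\leq u+kv$ for all these $k$. By~\eqref{eq:level}, $u_k\oplus v_k>c$. So Lemma~\ref{lem:mask} applies to $B_n=\{(u_k,v_k)\mid|k|\leq n\}$ and $A_n=B_n\cup\{(u,v)\}$, a contradiction.

Hence, for some $n$, every point of $I_n$ minimizes one of these functions. If $m_k$ is the infimum of the $k$-th function on $I_n$, then
\[\gamma_c(v)=\max\{m_k-kv\mid|k|\leq n\}\quad\text{for all } v\in I_n.\]
So every point of $[0,c]$ has a neighborhood in $[0,c]$ on which $\gamma_c$ has the required form. Compactness gives~(b).
\end{proof}

Condition (b) still allows flat pieces and jumps. We exclude them by using associativity.

\begin{lemma}\label{lem:algebra}
If (a) and (b) hold for all $c\in(0,M)$, then $u\oplus v=\min\{u+v,M\}$ for all $u,v\in[0,M]$.
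\end{lemma}

\begin{proof}
{\em Step 1: the initial slope of $\gamma_c$ is $0$ or $-1$, and it is $-1$ for all but countably many $c$.}

By right-continuity, $\gamma_c(v)\to c$ as $v\to0$. So, by (b), there are an integer $k\geq0$ and $\varepsilon>0$ with $\gamma_c(v)=c-kv$ on $(0,\varepsilon)$. Suppose that $k\geq1$, and let $c-k\varepsilon<w<c$. By~\eqref{eq:level}, for $v\in(0,\varepsilon)$ we have $w\oplus v\leq c$ if $v<(c-w)/k$, and $w\oplus v>c$ if $v>(c-w)/k$. By commutativity, $\gamma_c(w)=(c-w)/k$. Now (b) forces $k=1$.

Let $C$ be the set of those $c$ for which $k=0$. For each $c\in C$ choose a rational $q\in(0,c)$ with $\gamma_c(q)=c$. If $c<c'$ have the same $q$, then $c<c\oplus q\leq c'$ by (a) and~\eqref{eq:level}. For fixed $q$, the intervals $(c,c\oplus q)$ are thus non-empty and pairwise disjoint. Hence $C$ is countable.

{\em Step 2: if $u\oplus v<M$, then $u\oplus v\geq u+v$.}

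We may assume that $u,v>0$. Define $h:[0,v]\to(0,M)$ by $h(s)=u\oplus s$. If $s<s'$, then $s\oplus q\leq s'$ for some $q>0$, by right-continuity. So $h(s')\geq h(s)\oplus q>h(s)$ by associativity and (a). Thus $h$ is strictly increasing, and $h(s)\notin C$ for all but countably many $s\in(0,v)$.

Fix such an $s$ and put $c=h(s)$. Let $\varepsilon>0$ be small and $0<q<\varepsilon$. By Step~1, $\gamma_s(q)\geq s-q>s-\varepsilon$, so $(s-\varepsilon)\oplus q\leq s$. By associativity, $h(s-\varepsilon)\oplus q\leq c$. Hence
\[h(s-\varepsilon)\leq\gamma_c(q)=c-q.\]
Letting $q\to\varepsilon$ gives $h(s)-h(s-\varepsilon)\geq\varepsilon$. By Lebesgue's theorem on increasing functions, $h'$ exists almost everywhere and $h(v)-h(0)\geq\int_0^v h'$. We have shown that $h'\geq1$ almost everywhere, so $h(v)\geq u+v$.

{\em Step 3: if $u+v<M$, then $u\oplus v\leq u+v$.}

Suppose that some $\gamma_c$ has a constant value $a$ on a non-empty open interval $J\subseteq(0,c)$, and let $s\in J$. By right-continuity, $a>0$ and $q\oplus s\in J$ for some $q>0$. For every $w<a$, \eqref{eq:level} gives $w\oplus q\oplus s\leq c$, and so $w\oplus q\leq\gamma_c(s)=a<M$. By Step~2, $w+q\leq a$. This is false for $w$ close to~$a$.

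So all slopes in (b) are at most $-1$. Since $\gamma_c$ is decreasing and non-negative, $\gamma_c(v)\geq c-v$ on $[0,c]$. By~\eqref{eq:level}, $u\oplus v\leq c$ whenever $u+v<c<M$, which proves Step~3.

Steps 2 and 3 give $u\oplus v=u+v$ if $u+v<M$. Step~2 gives $u\oplus v=M$ otherwise.
\end{proof}

\subsection{Proof of the Main Theorem and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that no separating sequence exists, and let $s\leq t$. If $[s,t]$ contains an idempotent $e$ of $\otimes$, then Lemma~\ref{lem:idem} gives $s=s\odot e\leq s\odot t\leq s$, so $s\odot t=s\otimes t$. Otherwise $s$ and $t$ lie in one summand, and $s\odot t=s\otimes t$ by Lemmas~\ref{lem:curves} and~\ref{lem:algebra} and by~\eqref{eq:gen}. This contradicts $\odot\neq\otimes$. Hence a separating sequence exists, and Lemma~\ref{lem:amplify} applies.
\end{proof}

Every logic contains $\xi_b$ and is contained in \PDL, so we obtain the following.

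\begin{corollary}\label{cor:incomp}
Let $\mL$ be a logic, $\otimes$ a continuous t-norm and $\odot$ a left-continuous t-norm. The following are equivalent:
\begin{enumerate}
\item $\otimes=\odot$;
\item $\leq^\mL_\otimes$ is contained in $\leq^\mL_\odot$ on countable FLTSs;
\item $\equiv^\mL_\otimes$ is contained in $\equiv^\mL_\odot$ on countable FLTSs.
\end{enumerate}
In particular, distinct continuous t-norms give incomparable logical preorders and incomparable logical equivalences.
\end{corollary}

\begin{corollary}\label{cor:single}
For every continuous t-norm $\otimes$ there are trees of height four and cardinality at most $2^{\aleph_0}$, with roots $z$ and $z'$, such that, for every logic $\mL$ and every left-continuous t-norm~$\odot$,
\[z\leq^\mL_\odot z'\quad\text{iff}\quad z\equiv^\mL_\odot z'\quad\text{iff}\quad\odot=\otimes.\]
\end{corollary}

\begin{proof}
A left-continuous t-norm is determined by its values at rational points. So we can assign distinct numbers $\tau\in[0,1]$ to the left-continuous t-norms $\odot\neq\otimes$. For each of them, take the level $b$ and the roots $x_\tau$, $x'_\tau$ constructed for Theorem~\ref{thm:main}. Their children are labeled~0. Relabel both roots with $\tau$, and attach to each, by an edge of weight~1, a new leaf labeled $1-\tau$. The two roots still agree on all basic formulas under $\otimes$, and the values of $\xi_b$ do not change.

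Join $z$ to all $x_\tau$, and $z'$ to all $x'_\tau$, by edges of weight~1. By Lemma~\ref{lem:basic}, $z$ and $z'$ agree on all formulas under $\otimes$. Under the t-norm with number $\tau$, the formula
\[\dia\bigl(p^{\geq\tau}\land(\dia p)^{\geq1-\tau}\land\xi_b\bigr)\]
has value 1 at $z$ and 0 at $z'$, because the first two conjuncts hold together only at the children $x_\tau$ and $x'_\tau$.
\end{proof}

\section{Left-Continuous T-Norms with the Same Logical Preorder}\label{sec:disc}

In this section, we show that the continuity of $\otimes$ cannot be dropped from Theorem~\ref{thm:main} or its corollaries.

Let $J_0=[0,\frac14]$, $J_1=(\frac14,\frac12]$, $J_2=(\frac12,\frac34]$ and $J_3=(\frac34,1]$. For $0<c<\frac14$, define $d\otimes_c t$ by the following table.
\[
\begin{array}{c|cccc}
 & t\in J_0 & t\in J_1 & t\in J_2 & t\in J_3\\ \hline
d\in J_0 & 0 & 0 & 0 & d\\
d\in J_1 & 0 & c & 1/4 & d\\
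d\in J_2 & 0 & 1/4 & 1/4 & d\\
d\in J_3 & t & t & t & \min\{d,t\}
\end{array}
\]
This operation is commutative, increasing and left-continuous, and 1 is neutral. It is associative because elements of $J_3$ act as the identity on $[0,\frac34]$, while any product of three elements of $[0,\frac34]$ is~0. For $d>t$, its residuum is
\[
(d\fto_c t)=
\begin{cases}
t & \text{if } d\in J_3,\\
1/4 & \text{if } d\in J_2,\ t<\frac14,\\
1/4 & \text{if } d\in J_1,\ t<c,\\
1/2 & \text{if } d\in J_1,\ c\leq t<\frac14,\\
3/4 & \text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:disc}
Let $0<c,c'<\frac14$. For every formula $\varphi$ of \pK there is a formula $\varphi'$ of \pK such that $\varphi_{\otimes_c}=\varphi'_{\otimes_{c'}}$ in all FLTSs. Hence all the t-norms $\otimes_c$ give the same logical preorder for \pK.
\end{theorem}

\begin{proof}
It suffices to express the $\otimes_c$-meanings of $a\to\varphi$, $\dia\varphi$ and $[\varrho]\varphi$ under $\otimes_{c'}$, treating $\varphi$ as a fixed fuzzy set. Write $\Diamond$ and $\Box$ for $\dia$ and $[\varrho]$ under $\otimes_{c'}$, and $\varphi|_a$ for $\varphi\land\varphi^{\geq a}$. At a fixed state $x$, let $(d,t)$ range over the pairs $(\delta(x,\varrho,y),\varphi(y))$.

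Put $m=\max\{c,c'\}$. The two t-norms differ only on $J_1\times J_1$, where both are below $\frac14$. The two residua differ only if $d\in J_1$ and $t<m$, where both lie in $\{\frac14,\frac12\}$.

{\em Implication.} Nothing changes if $a\notin J_1$. For $a\in J_1$, use
\[\tfrac14\lor(\tfrac12\land\varphi^{\geq c})\lor(\tfrac34\land\varphi^{\geq1/4})\lor\varphi^{\geq a}.\]

{\em Diamond.} We claim that $U=\sup(d\otimes_c t)$ is the value of
\begin{multline*}
(\Diamond\varphi)|_{1/4}\ \lor\ \Diamond(\varphi|_{3/4})\ \lor\ \Diamond(\varphi\land\tfrac14)\\
\lor\ \bigl(c\land(\Diamond(\varphi|_{1/4}\land\tfrac12))^{\geq c'}\bigr).
\end{multline*}
The first disjunct is $U$ if $U\geq\frac14$, and 0 otherwise. The next two are at most $U$, because their arguments are at most $\varphi$ and avoid $J_1$. The fourth is $c$ if some pair has $d,t>\frac14$, or $d\in J_3$ and $t=\frac14$, and it is 0 otherwise. So it is also at most~$U$. If $U<\frac14$, every pair with $d\otimes_c t>0$ has $t\in J_3$, or $t\in J_0$, or $d,t\in J_1$. Its product is then at most the second, third or fourth disjunct, respectively.

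{\em Box.} We claim that $W=\inf(d\fto_c t)$ is the value of
\begin{multline*}
\bigl(\Box\varphi\lor(\Box\varphi)^{\geq1/4}\bigr)\ \land\ (\Box\varphi\lor\tfrac12)\ \land\ \Box(\varphi\lor m)\\
\land\ \bigl(\tfrac14\lor(\Box(\varphi^{\geq c}))^{\geq1/2}\bigr).
\end{multline*}
The first conjunct is $W$ if $W<\frac14$, and 1 otherwise. The second is $\max\{W,\frac12\}$. The third has the same value under both t-norms, so it is at least $W$. The fourth is $\frac14$ if some pair has $d>\frac14$ and $t<c$, in which case $W\leq\frac14$, and it is 1 otherwise. So all conjuncts are at least $W$, and the claim holds unless $\frac14\leq W<\frac12$.

In that case, consider any pair with $(d\fto_c t)<\frac12$. If $d\in J_1$, then $t<c$ and the residuum equals the fourth conjunct. Otherwise, either $d\in J_2$ and $t<\frac14$, or $d\in J_3$ and $t\geq\frac14$. The residuum then equals $d\fto_c\max\{t,m\}$, which is at least the third conjunct. Hence the conjunction is at most~$W$.
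\end{proof}

\section{Conclusions}\label{sec:conc}

Under the hypotheses of the known Hennessy-Milner theorems, the logical preorders of the positive fragments of \PDL carry no information about the t-norm. For the positive existential fragments, we have shown that this remains so under witnessedness alone or modal saturation alone. On countable trees of height three, in contrast, the preorder of any logic between \eK and \PDL identifies each continuous t-norm among all left-continuous ones. Consequently, a notion of simulation that captures one of these preorders on all countable FLTSs must be different for every continuous t-norm.

By Theorem~\ref{thm:disc}, distinct discontinuous t-norms can share the preorder of \pK. We have not classified the left-continuous t-norms that share a preorder.

\end{document}
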